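# A Short Proof That Refining Gadget Game Equilibria Loses No Counterfactual Value

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe subgame solving improves a blueprint strategy in an imperfect-information game by solving a *gadget game*. Kubíček, Lisý, and Sandholm proposed to consider only some of its solutions, the *gadget game sequential equilibria*. Their main theorem says that nothing is lost: every Nash equilibrium is matched or improved by a refined one in every root information set of the opponent. We give a short proof from a single linear program. The primal solution is the refined strategy, and the dual solution is the opponent's tremble, which also determines the prior. The proof treats the resolving and max-margin gadget games together and does not distinguish reached from unreached information sets. A small example shows that the prior must be allowed to depend on the given equilibrium.

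## 1 Introduction

Many strategic interactions are too large to be solved in advance. An agent then prepares an approximate *blueprint* and recomputes the relevant part of it during play. With hidden information, the best local strategy depends on how the opponent behaved earlier.

Early subgame solving methods assumed that this behavior was known [Gilpin and Sandholm, 2006]. *Gadget games* removed the assumption by letting the opponent decide where to enter the subgame [Burch et al., 2014; Moravčík et al., 2016; Brown and Sandholm, 2017].

Kubíček et al. [2026] observed that equilibria of the same gadget game can differ widely in quality once they are placed in the full game. They introduced the *gadget game sequential equilibrium (GGSE)*, in which the opponent's entry decision trembles according to a prior. Their Theorem 2 justifies this concept: for every Nash equilibrium, some GGSE has counterfactual best response values that are at least as high in all root information sets.

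Their proof is the only one we know of. It partitions the player's information sets by whether the equilibrium reaches them, keeps the strategy on one part, reoptimizes it on the other, and regroups the values by the opponent's information sets. Two steps are incomplete as written. The play in reached information sets cannot always be kept, and the final inequality compares weighted sums of the root values, not the values one by one.

This paper has two contributions. 1. We prove the full theorem with one application of linear programming duality and two chains of inequalities. The proof needs no partition, exchange of sums with maxima, or compactness argument, because it writes down an exact equilibrium for every tremble size. 2. We show that the theorem would be false if the prior were fixed beforehand.

## 2 Background and Notation

We consider a finite two-player zero-sum game with perfect recall. Without loss of generality, Player 1 solves the subgame. Player 1 maximizes the expected utility $u(\pi_1,\pi_2)$ and Player 2 minimizes it. For a profile $\pi$ and a history $h$, $u^\pi(h)$ is the expected reward from $h$ onward. The contributions of the players and of chance to the probability of reaching $h$ are $P_1^{\pi_1}(h)$, $P_2^{\pi_2}(h)$, and $P_c(h)$. The exploitability $\mathcal E(\pi_1)$ is the value of the game minus $\min_{\pi_2}u(\pi_1,\pi_2)$. Inequalities between vectors are coordinatewise.

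We use two textbook results.

- **Kuhn's theorem** [Kuhn, 1953]. Under perfect recall, every behavioral strategy has a mixed strategy with the same reach probabilities, and conversely. We identify such strategies.
- **Linear programming duality** [Schrijver, 1986]. If $\max\{f\cdot\xi : N\xi\le g,\ \xi\ge0\}$ is feasible and bounded, then it and $\min\{g\cdot\lambda : N^\top\lambda\ge f,\ \lambda\ge0\}$ have optimal solutions of equal value. An equality constraint has a dual variable of unrestricted sign.

### 2.1 Subgame Solving

Fix a blueprint $\bar\pi_1$ and the subgame that starts in some public state. Let $S$ be the set of Player 2's information sets at its root, which we call *roots*. Let $X$ be the simplex of Player 1's mixed strategies in the subgame. For $x\in X$, the strategy $\bar\pi_1\gets x$ plays $x$ in the subgame and the blueprint outside it.

If $\pi_1$ has this form, the weight and the counterfactual value of a root $s$ are

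$$
\rho_s=\sum_{h\in s}P_1^{\bar\pi_1}(h)P_c(h),\qquad
v^{\pi}(s)=\frac1{\rho_s}\sum_{h\in s}P_1^{\bar\pi_1}(h)P_c(h)\,u^\pi(h),
$$

with $v^\pi(s)=0$ when $\rho_s=0$. The *counterfactual best response value* is

$$
V_s(x)=\min_{\pi_2}v^{\bar\pi_1\gets x,\,\pi_2}(s).
$$

A *plan* $b$ at $s$ is a pure choice of Player 2's actions from $s$ onward. Some plan attains the minimum.

A gadget game uses a baseline $t_s$ for each root and gives Player 2 an extra decision in *auxiliary information sets*.

- In the *resolving* gadget game, chance picks a root history $h$ with weight $P_1^{\bar\pi_1}(h)P_c(h)$. Player 2 learns the root $s$ containing $h$, and either enters the subgame or terminates with payoff $t_s$.
- In the *max-margin* gadget game, Player 2 picks the root $s$ to enter. Chance picks $h\in s$ with the same weights, and $t_s$ is subtracted from the payoff.

Usually $t_s$ is the counterfactual best response value of the blueprint. We allow arbitrary baselines, which also covers the reach max-margin gadget game.

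Both games have the same matrix form. Player 2's vector of entry probabilities ranges over a set $Q$, which is the cube $[0,1]^S$ for resolving and the simplex on $S$ for max-margin. Let $y_{s,b}$ be the probability that Player 2 chooses to enter $s$ and follow plan $b$, and put $q_s(y)=\sum_b y_{s,b}$. By perfect recall, plans at different roots concern disjoint information sets. Hence Player 2's strategies are exactly the vectors $y\ge0$ with $q(y)\in Q$.

For a pure subgame strategy $a$ of Player 1, set

$$
A_{a,(s,b)}=\rho_s\big(v^{\bar\pi_1\gets a,\,b}(s)-t_s\big).
$$

The payoff of the gadget game is $x^\top Ay$, after dropping the constant $\sum_s\rho_st_s$ in the resolving case. Normalizing the chance weights would multiply each root's columns by a positive constant, which does not affect the argument.

The *margin* of $x$ at $s$ is

$$
m_s(x)=\min_b\,(x^\top A)_{s,b}=\rho_s\big(V_s(x)-t_s\big).
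$$

By this definition,

$$
x^\top Ay\ \ge\ q(y)\cdot m(x)\qquad\text{for all }x\in X,\ y\ge0, \tag{1}
$$

with equality when $y$ uses only minimizing plans.

## 3 Example

Player 2 secretly chooses 1, 2, or 3. Player 1 then chooses F, H, M, or T and receives the following reward.

| | 1 | 2 | 3 |
|---|---|---|---|
| F | 0 | 0 | 0 |
| H | 3 | 0 | 0 |
| M | 2 | 2 | 0 |
| T | 0 | 3 | 0 |

The subgame starts at Player 1's decision, and the blueprint plays F. There are three roots, each with $\rho_s=1$ and $t_s=0$, so the table is the matrix $A$. In both gadget games, any strategy of Player 1 forms a Nash equilibrium with Player 2 entering only root 3.

Take the equilibrium in which Player 1 plays H. If Player 2 trembles into all roots equally, Player 1 switches to M. The sum of the root values rises from 3 to 4, but the value of root 1 falls from 3 to 2. Improving a weighted sum is therefore not enough, and a proof has to find a prior that protects all roots at once. Here any prior that makes root 1 at least twice as likely as root 2 works. In general, duality will supply one.

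## 4 Gadget Game Sequential Equilibria

Root values matter because they control performance in the full game. The following bound is Theorem 1 of Kubíček et al. [2026], who credit Moravčík et al. [2017] for the idea. They take $\pi_1'=\bar\pi_1$, and their proof absorbs $\rho_s$ into the counterfactual values. We need the bound only for Corollary 1.

**Theorem 1.** *Let $\pi_1$ and $\pi_1'$ agree with the blueprint outside the subgame, and let $\beta$ and $\beta'$ be best responses to them. Then*

$$
u(\pi_1,\beta)-u(\pi_1',\beta')\ \ge\ \sum_{s\in S}P_2^{\beta}(s)\,\rho_s\big(v^{\pi_1,\beta}(s)-v^{\pi_1',\beta'}(s)\big). \tag{2}
$$

All proofs are in Appendix A. We now state the definition of Kubíček et al. [2026] with its limit spelled out. As is usual for trembling refinements [Farina and Sandholm, 2021], the limit is taken over equilibria of perturbed games.

**Definition 1.** A *prior* $\pi^P$ gives each auxiliary information set a distribution with full support. For $\epsilon\in[0,1)$, the *$\epsilon$-perturbed game* is the gadget game in which Player 2 must play each auxiliary action with at least $\epsilon$ times its prior probability. A *gadget game sequential equilibrium* is a Nash equilibrium of the gadget game that, for some prior, is a limit of equilibria of $\epsilon$-perturbed games as $\epsilon\to0^+$.

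A prior is determined by its vector $p$ of entry probabilities. For resolving, $p$ is any point of $(0,1)^S$, and the perturbation requires $\epsilon p_s\le q_s(y)\le1-\epsilon(1-p_s)$. For max-margin, $p$ is any positive probability vector, and the perturbation requires $q(y)\ge\epsilon p$. In both cases, the strategies allowed in the perturbed game are the vectors $y\ge0$ such that

$$
q(y)=(1-\epsilon)\,r+\epsilon\,p\qquad\text{for some }r\in Q. \tag{3}
$$

The main result is Theorem 2 of Kubíček et al. [2026].

**Theorem 2.** *For every Nash equilibrium $(x^*,y^*)$ of a resolving or max-margin gadget game, there is a GGSE $(x^G,y^G)$ such that $V_s(x^*)\le V_s(x^G)$ for every root $s\in S$.*

To obtain $x^G$, we raise the sum of the margins as far as possible without lowering any of them. The dual of this linear program yields a strategy $z$ of Player 2 that enters every root. Then $x^G$ and $(1-\epsilon)y^*+\epsilon z$ form an equilibrium of the perturbed game for every $\epsilon$. In particular, one can take $y^G=y^*$.

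Both ideas have a long history. The linear program is the efficiency test of multiobjective programming [Charnes and Cooper, 1961; Ecker and Kouada, 1975]. Positive supporting weights for efficient points go back to Arrow et al. [1953], and Isermann [1974] obtained them by duality. The mixing step follows the proof that undominated equilibria of bimatrix games are perfect [van Damme, 1991], although here Player 2 must also play optimally after trembling into the subgame. In subgame solving, Liu et al. [2022] interpolate in a similar way between a safe objective and an opponent model. Our proof adapts these ideas to gadget games and assumes none of these results.

**Corollary 1.** *The GGSE of Theorem 2 satisfies $\mathcal E(\bar\pi_1\gets x^G)\le\mathcal E(\bar\pi_1\gets x^*)$.*

## 5 Choice of Prior

Our proof chooses the prior, as does the last step of the proof of Kubíček et al. [2026]. This freedom is necessary. It is also necessary to let Player 1 change its play in information sets that the equilibrium already reaches.

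**Observation 1.** *Both gadget games of the example in Section 3 have the following properties.*

*(a) For every prior, there is a Nash equilibrium for which no GGSE with that prior satisfies the inequalities of Theorem 2.*

*(b) Some Nash equilibrium reaches Player 1's information set with positive probability, but no GGSE agrees with it there.*

Thus Theorem 2 is a statement about the set of GGSE over all priors. It does not extend to a particular prior, such as the uniform one or the one given by the blueprint.

## 6 Conclusions and Future Research

We proved that every Nash equilibrium of a gadget game is matched or improved in every root by a gadget game sequential equilibrium. One linear program and its dual provide the strategy, the prior, and the trembles.

The prior in the proof is known only after the gadget game has been solved once. It would be useful to know whether it can be approximated during a single run of a regret minimization algorithm, and how it compares with the blueprint prior in practice.

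## A Theorems and Observations

**Theorem 1.** *If $\pi_1,\pi_1'$ agree with the blueprint outside the subgame and $\beta,\beta'$ are best responses to them, then (2) holds.*

*Proof.* We use the hybrid strategy of Kubíček et al. [2026]: let $\gamma$ follow $\beta$ outside the subgame and $\beta'$ inside it. The profiles $(\pi_1,\beta)$ and $(\pi_1',\gamma)$ coincide outside the subgame, and both reach $s$ with probability $P_2^\beta(s)\rho_s$. So the right side of (2) equals $u(\pi_1,\beta)-u(\pi_1',\gamma)$. Since $\beta'$ is a best response, $u(\pi_1',\gamma)\ge u(\pi_1',\beta')$. ∎

**Theorem 2.** *For every Nash equilibrium $(x^*,y^*)$ of a resolving or max-margin gadget game, there is a GGSE $(x^G,y^G)$ such that $V_s(x^*)\le V_s(x^G)$ for every root $s\in S$.*

*Proof.* Let $u^*=(x^*)^\top Ay^*$. Neither player gains by deviating, so the equality case of (1) gives

$$
x^\top Ay^*\ \le\ u^*\ \le\ r\cdot m(x^*)\qquad\text{for all }x\in X,\ r\in Q. \tag{4}
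$$

Consider the linear program

$$
\max_{x\in X,\ d\ge0}\ \mathbf 1\cdot d
\quad\text{subject to}\quad
(x^\top A)_{s,b}\ge m_s(x^*)+d_s\ \text{ for all }s,b.
$$

With multipliers $z_{s,b}$ for the displayed constraints and $w$ for $\mathbf 1\cdot x=1$, its dual is

$$
\min_{z\ge0,\ w\in\mathbb R}\ w-q(z)\cdot m(x^*)
\quad\text{subject to}\quad
Az\le w\mathbf 1,\quad q(z)\ge\mathbf 1.
$$

The primal is feasible at $(x^*,0)$ and bounded because $X$ is. Hence there are optimal solutions $(x^G,d)$ and $(z,w)$ of equal value.

*The strategy.* The primal constraints say that

$$
m(x^G)\ \ge\ m(x^*)+d\ \ge\ m(x^*). \tag{5}
$$

This gives $V_s(x^G)\ge V_s(x^*)$ when $\rho_s>0$. When $\rho_s=0$, both values are zero.

*The prior.* Let $p=q(z)\ge\mathbf 1$. Dual feasibility, equality of the optimal values, and (5) give, for every $x\in X$,

$$
x^\top Az\ \le\ w\ =\ p\cdot m(x^*)+\mathbf 1\cdot d\ \le\ p\cdot\big(m(x^*)+d\big)\ \le\ p\cdot m(x^G).
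$$

Divide $z$ and $p$ by $\mathbf 1\cdot p$ for max-margin, and by twice that for resolving. Then $p=q(z)$ is a prior, and still

$$
x^\top Az\ \le\ p\cdot m(x^G)\qquad\text{for all }x\in X. \tag{6}
$$

*The trembles.* For $\epsilon\in[0,1)$, let $y_\epsilon=(1-\epsilon)y^*+\epsilon z$. By (3), this strategy is allowed in the $\epsilon$-perturbed game. Take any $x\in X$ and any allowed $y$, and write $q(y)=(1-\epsilon)r+\epsilon p$ with $r\in Q$. Then

$$
\begin{aligned}
x^\top Ay_\epsilon
&\le(1-\epsilon)\,r\cdot m(x^*)+\epsilon\,p\cdot m(x^G) &&\text{by (4) and (6)}\\
&\le q(y)\cdot m(x^G) &&\text{by (5) and } r\ge0\\
&\le (x^G)^\top Ay &&\text{by (1).}
\end{aligned}
$$

Taking $y=y_\epsilon$ shows that $x^G$ is a best response to $y_\epsilon$. Taking $x=x^G$ shows that $y_\epsilon$ is a best allowed response to $x^G$. So $(x^G,y_\epsilon)$ is an equilibrium of the $\epsilon$-perturbed game for every $\epsilon$, including $\epsilon=0$. Since $y_\epsilon\to y^*$, the profile $(x^G,y^*)$ is a GGSE. ∎

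*Remark.* The convergence also holds in behavioral strategies. Each action probability of $y_\epsilon$ is a bounded ratio of affine functions of $\epsilon$, so it has a limit. Where the denominator vanishes identically, fix any action. If one wants every auxiliary action to exceed its lower bound strictly, $y_{2\epsilon}$ does so for $0<\epsilon<1/2$ and has the same limit.

**Corollary 1.** *The GGSE of Theorem 2 satisfies $\mathcal E(\bar\pi_1\gets x^G)\le\mathcal E(\bar\pi_1\gets x^*)$.*

*Proof.* Apply Theorem 1 to $\pi_1=\bar\pi_1\gets x^G$ and $\pi_1'=\bar\pi_1\gets x^*$. Switching to a minimizing plan at a root cannot increase $u$, so we may choose the best response $\beta'$ to use one at every root. Each difference on the right side of (2) is then at least $V_s(x^G)-V_s(x^*)\ge0$. ∎

**Observation 1.** *In both gadget games of Section 3, (a) no single prior works in Theorem 2 for all Nash equilibria, and (b) some Nash equilibrium differs from every GGSE in an information set of Player 1 that it reaches.*

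*Proof.* Fix a prior $p$. Every $x$ has $m(x)\ge0$ and $m_3(x)=0$, so $\min_{r\in Q}r\cdot m(x)=0$. By (1) and (3), $x$ guarantees exactly $\epsilon\,p\cdot m(x)$ in the $\epsilon$-perturbed game. Here $p\cdot m(x)$ is linear in $x$, and its values at F, H, M, T are

$$
0,\qquad 3p_1,\qquad 2p_1+2p_2,\qquad 3p_2.
$$

Player 1's equilibrium strategies for $\epsilon>0$, and hence their limits, use only actions that maximize this list.

(a) Action H is a maximizer only if $p_1\ge2p_2$, and T only if $p_2\ge2p_1$. Since $p$ is positive, at least one of the two is never played by a GGSE with prior $p$. Yet each is part of a Nash equilibrium. Only the pure strategy H attains value 3 at root 1, and only T does so at root 2.

(b) Playing F and entering only root 3 is a Nash equilibrium that reaches Player 1's information set. Action F is not a maximizer for any prior. ∎
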